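# A Uniformly Superlinear, Quasi-Polynomial Algorithm for Strongly Convex Programs with Strictly Feasible Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a deterministic algorithm that minimizes a strongly convex quadratic in $n$ variables subject to $m$ convex quadratic constraints with a strictly feasible point. It finds $L$ digits of the solution in $n^3\log\kappa\cdot(m\log(L+\log M))^{O(\log m)}$ unit-cost arithmetic operations. Here $\kappa$ bounds the conditioning of the Hessian of the Lagrangian, $M$ bounds the data, and both depend on a given bound for the multipliers. No starting point is needed, and the count does not depend on strict complementarity, on independence of the active gradients, or on how nearly either fails. For integer data, quasi-polynomially many such operations therefore suffice to compare the optimal value exactly with an integer, given a strictly feasible point. They also suffice to decide exactly whether a family of ellipsoids and half-spaces has a common point.

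**Keywords:** quadratic constraints, simple bounds, superlinear convergence, degeneracy, arithmetic complexity

## 1 Introduction

This paper concerns the problem

$$\min q_0(x)\quad\text{subject to}\quad q_i(x)\le0,\quad i=1,\dots,m,\tag{1}$$

where the $q_i$ are convex quadratics on $\mathbb R^n$ and $q_0$ is strongly convex. For simple bounds, Coleman and Hulbert [6] pass to an unconstrained $\ell_1$ function and obtain global and superlinear convergence under nondegeneracy. They observe that nearly degenerate problems are harder than exactly degenerate ones, and they suggest combining their method with a polynomial algorithm. This raises the question of whether superlinear convergence can hold globally, at a rate that near degeneracy cannot spoil.

Earlier methods for (1) are of three kinds. Local Newton methods converge superlinearly, in some cases with dependent gradients [4, 16, 19]. Their guarantees either begin in a neighborhood that can shrink near degeneracy, or assume that subproblems of the form (1) are solved exactly. Interior point methods [12] are insensitive to degeneracy, but their bounds are linear in the number of digits. Following the central path can require exponentially many steps when the digits are unrestricted [1]. Algebraic methods [8, 15, 17] can decide exact questions and can have logarithmic dependence on the digits, but they are exponential in $m$ or $n$.

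For one ellipsoidal constraint, logarithmic dependence on the digits is available at polynomial cost [20]. For linear constraints one can seek finite termination instead [7, 18]. With curved constraints the solution is generally irrational, and even the correct active set leaves a possibly singular nonlinear system. We know of no earlier bound for (1) that is polylogarithmic in the digits and subexponential in the dimensions.

We obtain such a bound by working, as in [6], with an $\ell_1$ function:

$$\min F(x)=f_0(x)+\sum_{i=1}^m|f_i(x)|,\qquad f_i(x)=\tfrac12x^TA_ix+b_i^Tx+c_i.\tag{2}$$

The $A_i$ are symmetric, and our only structural assumption is

$$I\preceq H(\lambda):=A_0+\sum_{i=1}^m\lambda_iA_i\preceq\kappa I\qquad\text{for all }\lambda\in[-1,1]^m.\tag{3}$$

We take $m\ge2$ and $\kappa\ge2$. Let $M\ge\max(16,\kappa)$ bound $\sum_{i=0}^m(\|A_i\|+\|b_i\|+|c_i|)$. Write $x^*$ for the minimizer and $F^*$ for the minimum. An *operation* is an exact addition, subtraction, multiplication, division or comparison.

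**Theorem 1.1** *Assume (3). Given the data, $\kappa$, $M$ and $\epsilon\in(0,1]$, a deterministic algorithm finds $x$ with $\|x-x^*\|\le\epsilon$ and $F(x)-F^*\le\epsilon$ in*

$$n^3\log\kappa\cdot\big(m\log\log(M/\epsilon)\big)^{O(\log m)}$$

*operations.*

Thus, with $kn^3\log\kappa$ operations, $\log(M/\epsilon)$ grows like $\exp(k^{c/\log m}/m)$ for an absolute $c>0$. Some dependence on $\log\log(1/\epsilon)$ is necessary. From fixed rational data, $k$ operations produce only rationals of height $2^{2^{O(k)}}$, and Liouville's theorem limits how well these approximate an irrational solution.

To treat (1), scale $q_0$ so that $\nabla^2q_0\succeq I$, and suppose some Lagrange multiplier vector has entries at most $\Lambda$. A point $\bar x$ with all $q_i(\bar x)\le-r<0$ supplies $\Lambda=(q_0(\bar x)-\min q_0)/r$. Then (1) has the same minimizer and minimum as $q_0+\Lambda\sum_i\max(0,q_i)$. This is (2) with $f_i=\Lambda q_i/2$ and $f_0=q_0+\sum_{i\ge1}f_i$.

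**Corollary 1.2** *Given such a bound $\Lambda$, Theorem 1.1 approximates the solution and value of (1), with $\kappa=1+\|\nabla^2q_0\|+\Lambda\sum_i\|\nabla^2q_i\|$.*

The proof has an analytic part and a combinatorial part. The analytic part is new. We show that the dual central path, while it stays away from the bounds, is slow at no more than $m+1$ scales, however singular the dual Hessian is. If it approaches the bounds of a slightly enlarged box, it gives a certificate for the original box. These facts yield a fast test for which bounds can matter at a given scaling. Related ideas for linear programs are the long steps of [3, 18] and the rescaling certificates of [5].

The combinatorial part is the labeling recursion recently introduced for mean-payoff games [13, 14]. We restate and prove it in the form we need. We also use Megiddo's device of resolving comparisons with an unknown optimum by a decision procedure [10].

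The rest of this section introduces the dual problem and some notation. Section 2 describes the algorithm. Section 3 proves that it is correct, and Section 4 bounds its cost. Section 5 treats exact decisions and nonquadratic functions, and Section 6 lists what remains open.

### 1.1 A related problem

Let $\mathcal L(x,\lambda)=f_0(x)+\sum_i\lambda_if_i(x)$, and put

$$\eta=2^{-35}/(m\kappa),\qquad C=8M^3.$$

For $\|\lambda\|_\infty\le1+2\eta$, assumption (3) gives $\frac12I\preceq H(\lambda)\preceq2\kappa I$. Hence $\mathcal L(\cdot,\lambda)$ has a unique minimizer $x(\lambda)$, and $\|x(\lambda)\|\le4M$. The function $g(\lambda)=\mathcal L(x(\lambda),\lambda)$ is concave, with

$$\partial_ig(\lambda)=f_i(x(\lambda)),\qquad\|\nabla g(\lambda)\|_1\le C.\tag{4}$$

The dual of (2) is to maximize $g$ subject to the simple bounds $-1\le\lambda\le1$. Fix any maximizer $\lambda^*$. By the minimax theorem, $g(\lambda^*)=F^*$ and $x(\lambda^*)=x^*$.

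Number the $2m$ bounds by $k$. Let $y_k(\lambda)$ be the slack, either $1-\lambda_i$ or $1+\lambda_i$. Correspondingly, let $s_k$ be the positive or the negative part of $f_i(x^*)$. Then $0\le s_k\le C$, and for every $\lambda\in\mathbb R^m$,

$$\mathcal L(x^*,\lambda)=F^*-\sum_ks_ky_k(\lambda).\tag{5}$$

Write $y^*=y(\lambda^*)$, and note that $1\le\max_ky_k^*\le2$.

We also need an exact expansion of $g$. Put $\xi=x(\lambda')-x(\lambda)$. Expanding $\mathcal L(\cdot,\lambda')$ about $x(\lambda)$ gives

$$\begin{aligned}H(\lambda')\xi&=-\sum_i(\lambda_i'-\lambda_i)\nabla f_i(x(\lambda)),\\ g(\lambda')&=g(\lambda)+\nabla g(\lambda)^T(\lambda'-\lambda)-\tfrac12\xi^TH(\lambda')\xi.\end{aligned}\tag{6}$$

### 1.2 Some notation and definitions

Unmarked norms are Euclidean or spectral. For a box $B\subseteq[-1,1]^m$, form $B^+$ by extending each side at both ends by $\eta$ times its length. Sides of length zero are unchanged.

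For $u\in\mathbb Z^{2m}$ and $w>0$, define

$$\begin{aligned}X(u,w)&=\{k:\ s_k2^{-u_k}\ge2^{-w}\max_js_j2^{-u_j}\},\\ Y(u,w)&=\{k:\ y_k^*2^{u_k}\ge2^{-w}\max_jy_j^*2^{u_j}\}.\end{aligned}$$

These are the nearly largest components of $s$ and $y^*$ under opposite scalings. For a vector $\alpha$ and an index set $S$, write $\alpha(S)=\sum_{k\in S}\alpha_k$.

We use two facts about a standard self-concordant function $\Phi$ with Newton decrement $\nu$ at $z$ [11, Section 4.1].

- **(S1)** $\Phi(z)-\min\Phi\ge\nu-\ln(1+\nu)$. If $\nu\le1/2$, then $\Phi(z)-\min\Phi\le\nu^2$.
- **(S2)** If $\nu<1$, the Newton step stays in the domain, and the new decrement is at most $(\nu/(1-\nu))^2$.

## 2 The algorithm

The algorithm looks for a set $S$ of bounds such that $y_k^*$ is negligible on $S$ and $s_k$ is negligible off $S$. It then fixes the bounds in $S$ and relaxes the others. We describe its parts from the inside out.

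### 2.1 Maximizing over an enlarged box

Let $B$ be a nonempty box and $\zeta\in(0,1]$ a tolerance. If $B$ is a point, the procedure BOX returns it. Otherwise, parametrize the nontrivial sides of $B^+$ by

$$\lambda_j=(\text{midpoint})_j+\ell_jz_j,\qquad-1\le z_j\le1,$$

where $\ell_j\le2$. Define

$$G(z)=-g(\lambda(z)),\qquad\phi(z)=-\sum_j\ln(1-z_j^2),\qquad\Phi_\mu=G/\mu+\phi.$$

**Lemma 2.1** *For every $\mu>0$, $\Phi_\mu$ is standard self-concordant.*

**Proof:** Fix $z$ and a direction $h\neq0$. By (6),

$$G(z+th)=G(z)+t\nabla G(z)^Th+\tfrac12t^2p^T(H+tH')^{-1}p,$$

where $p$ is independent of $t$ and $H+tH'=H(\lambda(z+th))$.

Put $r^2=D^2\phi[h,h]$. The points $z\pm h/r$ lie in the cube, so $-rH\preceq H'\preceq rH$. It follows that $|D^3G[h,h,h]|\le3rD^2G[h,h]$. With $e=D^2G[h,h]/\mu$, we obtain

$$|D^3\Phi_\mu[h,h,h]|\le3re+2r^3\le2(e+r^2)^{3/2}.\qquad∎$$

Let $\nu_\mu(z)$ be the Newton decrement of $\Phi_\mu$. Call $z$ *centered for $\mu$* if $\nu_\mu(z)\le1/10$ and $\|\nabla\Phi_\mu(z)\|_1\le1$. Set

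$$\theta=\frac\eta{4m},\qquad\gamma=\frac1{400m},\qquad\mu_k=20C(1+\gamma)^{-k}.$$

Let $\bar k$ be the least power of two with $4m\mu_{\bar k}\le\zeta$.

> 1. Set $z=0$ and $k=0$.
> 2. While $k<\bar k$ and $\|z\|_\infty<1-\theta$:
>    - Among the indices $k'=\min(k+2^j,\bar k)$, $0\le j\le\log_2\bar k$, take the largest with $\nu_{\mu_{k'}}(z)\le1/4$ as the new $k$.
>    - Take Newton steps on $\Phi_{\mu_k}$ until $z$ is centered for $\mu_k$.
> 3. Return $\lambda(z)$.

Figure 1: The procedure BOX$(B,\zeta)$

### 2.2 Labeling the bounds at one scaling

Fix a power of two $W\ge64$, and set

$$\zeta=2^{-14W},\qquad\rho=4C\,2^{-W}.$$

A *judge* is a routine that calls a given number $v$ either high or low. It is *reliable on high* if it says high only when $v\ge F^*-2\zeta$. It is *reliable on low* if it says low only when $v<F^*-\zeta$.

Given $u$ with $\|u\|_\infty\le6W$, define for each bound $i$ and each $h>0$ the box

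$$B_i(h)=\{\lambda\in[-1,1]^m:\ 2^{u_k}y_k(\lambda)\le2h\text{ for all }k,\ \ 2^{u_i}y_i(\lambda)\ge2^{-16}h\}.$$

For each $i$, the procedure LABEL$(u)$ bisects over the integers $e\in[-6W,6W+1]$. A trial at $h=2^e$ proceeds as follows.

1. If $B_i(h)$ is nonempty, compute $\hat\lambda=\mathrm{BOX}(B_i(h),\zeta)$. If the judge calls $g(\hat\lambda)$ high, *reject* $i$ and end this bisection.
2. If $i$ was not rejected, let $\psi(h')$ be the maximum of $\mathcal L(x(\hat\lambda),\cdot)$ over $B_i(h')$. If $B_i(h)$ was empty, maximize the zero function instead. A maximum over the empty set is $-\infty$.
3. If some $h'>h$ has $\psi(h')>\psi(h)$, continue with the exponents above $e$. Otherwise continue with those below $e$.

LABEL returns the set of bounds that were not rejected.

The function $\psi$ is concave, because the inequalities defining $B_i(h')$ are jointly linear in $(\lambda,h')$. Each endpoint of each side is the maximum or minimum of at most three affine functions of $h'$. Thus $\psi$ has $O(m)$ explicit breakpoints, and step 3 takes $m^{O(1)}$ operations.

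### 2.3 Combining the scalings

LABEL is meant to separate $X(u,16)$ from $Y(u,16)$. Figure 2, adapted from [13, 14], replaces 16 by any power of two $w$. It carries positive weights $\alpha,\beta$ whose product $\pi=\alpha_k\beta_k$ does not depend on $k$.

> 1. If $\pi>1$, return $\{k:\alpha_k\le1\}$.
> 2. If $w\le16$, return LABEL$(u)$.
> 3. Set $v=u$ and $\delta=w/32$. Repeat until $v$ is unchanged: compute $T=\mathrm{SEP}(v,\delta,\frac54\alpha,\beta)$, and add $\delta$ to each $v_k$ with $k\in T$ and $v_k<u_k+3w$. Then set $S_+=\{k:v_k>u_k+w\}$.
> 4. Continuing from this $v$, repeat until $v$ is unchanged: compute $T=\mathrm{SEP}(v,\delta,\alpha,\frac54\beta)$, and subtract $\delta$ from each $v_k$ with $k\notin T$ and $v_k>u_k-3w$. Then set $S_-=\{k:v_k<u_k-w\}$.
> 5. Compute $T=\mathrm{SEP}(v,w/2,\alpha,\beta)$. Let $(\alpha_k',\beta_k')$ be $(\alpha_k/2,3\beta_k)$ on $T$ and $(3\alpha_k,\beta_k/2)$ off $T$.
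> 6. Return $(\mathrm{SEP}(u,w,\alpha',\beta')\cup S_+)\setminus S_-$.

Figure 2: The procedure SEP$(u,w,\alpha,\beta)$

The *root call* has $u=0$, $w=W$ and all weights equal to $1/(2m)$.

**Lemma 2.2** *The root call generates $(m\log W)^{O(\log m)}$ calls, all with $\|u\|_\infty\le6W$.*

**Proof:** In each loop a coordinate moves at most 192 times, so a call has $O(m)$ children. The child in step 5 keeps $\pi$ and halves $w$. Every other child multiplies $\pi$ by at least $5/4$ and does not increase $w$.

A path in the recursion therefore has at most $\log_2W$ steps of the first kind and $O(\log m)$ of the second. Counting such paths gives the first claim. The vector $u$ moves by at most $3w$, and only when $w$ is at least halved. This gives the second. ∎

### 2.4 The complete algorithm

The procedure FACE$(W,\text{judge})$ obtains a set $S$ from the root call and forms

$$B_S=\{\lambda\in[-1,1]^m:\ y_k(\lambda)=0\text{ for }k\in S\}.$$

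It fails if $B_S$ is empty, and otherwise returns BOX$(B_S,\zeta)$.

The procedure COMPARE$(t,W)$ runs FACE with the judge that says high exactly when $v\ge t-\zeta$. If FACE returns $\hat\lambda$ with $g(\hat\lambda)\ge t-\rho$, it answers "$F^*\ge t-2\rho$". Otherwise it answers "$F^*<t$". In each procedure, $\zeta$ and $\rho$ are computed from its own argument $W$.

> 1. Let $W\ge64$ be the least power of two with $2^W\ge(M/\epsilon)^{11}$.
> 2. Use the judge that calls $v$ high exactly when COMPARE$(t,16W)$, with $t=v+2\cdot2^{-14W}$, answers "$F^*<t$".
> 3. Compute $\hat\lambda=\mathrm{FACE}(W,\text{judge})$ and return $x(\hat\lambda)$.

Figure 3: The complete algorithm

All powers are formed by repeated squaring. Newton decrements are compared through their squares, so no square roots are needed.

## 3 Global Convergence

We verify the procedures in the order in which they were introduced. Within BOX, write $\Gamma(z)=G(z)-\min G$, with the minimum taken over the closed cube.

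**Lemma 3.1** *Let $z$ be centered for $\mu$. Then $\Gamma(z)\le4m\mu$. Moreover, $\nu_{\mu'}(z)\le1/4$ whenever $\mu'\le\mu$ and*

$$(\mu/\mu'-1)\,\Gamma(z)/\mu\le1/100.\tag{7}$$

**Proof:** Let $\sigma_r(z)$ range over the at most $2m$ slacks $1\pm z_j$. Since $\nabla G=\mu(\nabla\Phi_\mu-\nabla\phi)$, every $z'$ in the cube satisfies

$$\nabla G(z)^T(z-z')\le\mu\Big(2+\sum_r\Big(1-\frac{\sigma_r(z')}{\sigma_r(z)}\Big)\Big)\le\mu\Big(4m-\sum_r\frac{\sigma_r(z')}{\sigma_r(z)}\Big).\tag{8}$$

Convexity now gives $\Gamma(z)\le4m\mu$.

Next, $\Phi_{\mu'}=\Phi_\mu+(1/\mu'-1/\mu)G$. By (S1) and (7),

$$\Phi_{\mu'}(z)-\min\Phi_{\mu'}\le\tfrac1{100}+\tfrac1{100}<\tfrac14-\ln\tfrac54.$$

Another application of (S1) completes the proof. ∎

**Lemma 3.2** *BOX terminates and returns $\hat\lambda\in B^+$ such that*

$$\mathcal L(x(\hat\lambda),\lambda)\le g(\hat\lambda)+\zeta\qquad\text{for all }\lambda\in B.\tag{9}$$

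**Proof:** By (4), $z=0$ is centered for $\mu_0$. Lemma 3.1 shows that $k'=k+1$ is always acceptable, and (S2) shows that each centering ends.

For $\lambda=\lambda(z')$, the difference $\mathcal L(x(\hat\lambda),\lambda)-g(\hat\lambda)$ is the left side of (8). If $k=\bar k$, it is at most $4m\mu_{\bar k}\le\zeta$.

Otherwise some $\sigma_r(z)\le\theta$. If $\lambda\in B$, then $\sigma_r(z')\ge\eta=4m\theta$. The right side of (8) is then at most zero. ∎

**Lemma 3.3** *Let $\|u\|_\infty\le6W$.*

*(a) If the judge is reliable on high and $\max_ks_k\ge2^{-W}$, then LABEL$(u)$ contains $X(u,16)$.*

*(b) If the judge is reliable on low, then LABEL$(u)$ is disjoint from $Y(u,16)$.*

**Proof:** (a) Let $i\in X(u,16)$, and let $\hat\lambda$ be computed in a trial for $i$. The side of $B_i(h)$ belonging to bound $k$ has length at most $2h\,2^{-u_k}$. Therefore

$$2^{u_k}y_k(\hat\lambda)\ge-2\eta h\quad\text{for all }k,\qquad2^{u_i}y_i(\hat\lambda)\ge2^{-16}h-2\eta h.$$

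Put $\bar s=\max_ks_k2^{-u_k}\ge2^{-7W}$. By (5),

$$F^*-g(\hat\lambda)\ge\sum_ks_ky_k(\hat\lambda)\ge h\bar s\,(2^{-32}-4m\eta)\ge2^{-13W-33}>2\zeta.$$

So the judge never says high, and $i$ is not rejected.

(b) Let $i\in Y(u,16)$. Choose $h^*=2^{e^*}$ with $h^*\le\max_ky_k^*2^{u_k}<2h^*$. Then $e^*$ lies in the search range and $\lambda^*\in B_i(h^*)$.

Consider a trial at $h$ that does not reject $i$. If $B_i(h)$ is empty, then $\psi(h)=-\infty<\psi(h^*)$. Otherwise the judge said low, and (9) gives

$$\psi(h)\le g(\hat\lambda)+\zeta<F^*\le\mathcal L(x(\hat\lambda),\lambda^*)\le\psi(h^*).$$

In both cases $h\ne h^*$. By concavity, all points where $\psi$ exceeds $\psi(h)$ lie on one side of $h$, so the bisection retains $e^*$. It can therefore end only by rejecting $i$. ∎

The two halves of the next lemma hold independently. This allows COMPARE to use a judge that is reliable on only one side.

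**Lemma 3.4** *Let $S=\mathrm{SEP}(u,w,\alpha,\beta)$ be any call in the recursion.*

*(a) Under the hypotheses of Lemma 3.3(a), if $\alpha(X(u,12w))\le1$, then $X(u,w)\subseteq S$.*

*(b) Under the hypothesis of Lemma 3.3(b), if $\beta(Y(u,12w))\le1$, then $Y(u,w)\cap S=\emptyset$.*

**Proof:** We use induction over the recursion. In step 1, each $k\in X(u,w)$ has $\alpha_k\le1$. Each $k\in Y(u,w)$ has $\beta_k\le1$, and hence $\alpha_k>1$. Step 2 is covered by Lemma 3.3.

In the remaining steps $\|v-u\|_\infty\le3w$, so

$$X(v,6w)\subseteq X(u,12w),\qquad Y(v,6w)\subseteq Y(u,12w).$$

Thus every child with unchanged $\alpha$ inherits the hypothesis of (a). The same is true of $\beta$ and (b).

(a) Put $P(v)=\max_k(\log_2s_k-v_k)$. Step 3 does not increase $P$. Step 4 lowers only coordinates outside $X(v,\delta)$, so it leaves $P$ unchanged and can only enlarge $X(v,12\delta)$. Since $P(v)\le P(u)$, each $k\in X(u,w)$ has $v_k\ge u_k-w$. Thus $X(u,w)$ misses $S_-$.

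Now consider $v$ at the end of step 3. Suppose that $\alpha(X(v,12\delta))\le4/5$. Then the last set $T$ contains a coordinate attaining $P(v)$. That coordinate did not move, so it is at its cap, and $P(v)\le P(u)-3w$. Each $k\in X(u,w)$ then has $v_k\ge u_k+2w$ and lies in $S_+$.

Otherwise $\alpha(X(v,12\delta))>4/5$, and this remains true after step 4. As $12\delta\le w/2$, the set $T$ of step 5 contains $X(v,12\delta)$. Hence $o=\alpha(X(u,12w)\setminus T)<1/5$, and

$$\alpha'(X(u,12w))\le\tfrac12(1-o)+3o\le1.$$

The child in step 6 therefore contains $X(u,w)$.

(b) Put $Q(v)=\max_k(\log_2y_k^*+v_k)$. Step 3 raises only coordinates outside $Y(v,\delta)$, so it keeps $Q(v)=Q(u)$. Each $k\in Y(u,w)$ thus has $v_k\le u_k+w$ and misses $S_+$.

Consider $v$ at the end of step 4. If $\beta(Y(v,12\delta))\le4/5$, a coordinate attaining $Q(v)$ lies outside the last $T$, and so is at its floor. Then $Q(v)\le Q(u)-3w$, which gives $Y(u,w)\subseteq S_-$.

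Otherwise the set $T$ of step 5 misses more than $4/5$ of $\beta$-weight in $Y(u,12w)$. The calculation in (a) gives $\beta'(Y(u,12w))\le1$. The child in step 6 therefore misses $Y(u,w)$. ∎

**Lemma 3.5** *(a) If the judge is reliable on high and FACE returns $\hat\lambda$, then $g(\hat\lambda)\le\mathcal L(x^*,\hat\lambda)\le F^*+\rho$.*

*(b) If the judge is reliable on low, then FACE does not fail, and $g(\hat\lambda)\ge F^*-\rho$.*

**Proof:** The weight hypotheses of Lemma 3.4 hold at the root.

(a) For $k\notin S$ we have $s_k\le C2^{-W}$. This follows from Lemma 3.4(a) if $\max_ks_k\ge2^{-W}$, and is immediate otherwise. Also, $y_k(\hat\lambda)=0$ on $S$ and $y_k(\hat\lambda)\ge-2\eta$ elsewhere. Now apply (5).

(b) By Lemma 3.4(b), $y_k^*<2^{1-W}$ on $S$. So $S$ contains no two opposite bounds, and $B_S$ has a point $\lambda'$ with $\|\lambda'-\lambda^*\|_\infty\le2^{1-W}$. By (9) and (4),

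$$g(\hat\lambda)\ge g(\lambda')-\zeta\ge F^*-C2^{1-W}-\zeta\ge F^*-\rho.\qquad∎$$

**Theorem 3.6** *Under (3), the output $x$ of Figure 3 satisfies $\|x-x^*\|\le\epsilon$ and $F(x)-F^*\le\epsilon$.*

**Proof:** We first show that COMPARE always gives a true answer. If $t\le F^*$, its judge is reliable on low. By Lemma 3.5(b) it then answers "$F^*\ge t-2\rho$", which is true.

If $t>F^*$, its judge is reliable on high. The answer "$F^*<t$" is true. The other answer is given only when $t-\rho\le g(\hat\lambda)\le F^*+\rho$, so it is true as well.

Now let $\zeta$ and $\rho$ belong to the $W$ of Figure 3. The value of $\rho$ for $16W$ is at most $\zeta/4$. Hence the judge of Figure 3 says high only if $F^*<v+2\zeta$, and low only if $F^*\ge v+3\zeta/2$. Both parts of Lemma 3.5 apply. Since $H(\hat\lambda)\succeq\frac12I$,

$$\tfrac14\|x(\hat\lambda)-x^*\|^2\le\mathcal L(x^*,\hat\lambda)-g(\hat\lambda)\le2\rho.$$

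The function $F$ is $4M^2$-Lipschitz on the ball of radius $4M$, and our choice of $W$ gives $4M^2\sqrt{8\rho}\le\epsilon$. ∎

## 4 Superlinear Convergence

Short steps alone would make the cost of BOX proportional to $W$. The next lemma reduces this dependence to a power of $\log W$. It requires no assumption on rank.

**Lemma 4.1** *For each box $B$ there is a set $\mathcal A$ of at most $m+1$ positive numbers with the following property. If $z$ is centered for $\mu$ and $\|z\|_\infty\le1-\theta$, then*

$$\Gamma(z)\le K\mu\,\max_{t\in\mathcal A}\min(t/\mu,\ \mu/t),\qquad K=(m\kappa)^{O(1)}.$$

*The maximum is taken to be zero if $\mathcal A$ is empty.*

**Proof:** Throughout, $K$ denotes quantities bounded by $(m\kappa)^{O(1)}$. Note that $1/\theta\le K$.

Let $z^\circ$ minimize $G$ on the cube. Put $x^\circ=x(\lambda(z^\circ))$ and $a=\nabla G(z^\circ)$. Let $J$ be the matrix with columns $\ell_j\nabla f_j(x^\circ)$. Denote its nonzero singular values by $\omega_r$ and the corresponding left singular vectors by $p_r$. The set $\mathcal A$ consists of the numbers $\omega_r^2$, together with $\|a\|_1$ if $a\ne0$.

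Write $d=z-z^\circ$, $H=H(\lambda(z))$ and $\xi=x(\lambda(z))-x^\circ$. By (6),

$$H\xi=-Jd,\qquad\Gamma(z)=a^Td+\tfrac12\xi^TH\xi.\tag{10}$$

If $a_j\ne0$, optimality forces $z_j^\circ=-\operatorname{sign}a_j$. Hence

$$\theta\|a\|_1\le a^Td\le2\|a\|_1.$$

Since $\Gamma(z)\le4m\mu$, it follows that $\|a\|_1\le K\mu$ and $\|\xi\|^2\le K\mu$.

Centering gives $\|\nabla G(z)\|\le\mu(1+\|\nabla\phi(z)\|)\le K\mu$. On the other hand, (4) gives

$$\partial_jG(z)=a_j-(J^T\xi)_j-\tfrac12\ell_j\xi^TA_j\xi,$$

and $\|A_j\|\le\kappa$ by (3). Therefore $\|J^T\xi\|\le K\mu$.

By (10), $H\xi$ lies in the span of the $p_r$, so

$$\tfrac12\|\xi\|^2\le\xi^TH\xi=\sum_r(p_r^T\xi)(p_r^TH\xi).$$

We bound each term in two ways. From $|p_r^TH\xi|\le\omega_r\|d\|$, it is at most $2\sqrt m\,\omega_r\|\xi\|$. From $|p_r^T\xi|\le\|J^T\xi\|/\omega_r$ and $\|H\|\le2\kappa$, it is at most $K(\mu/\omega_r)\|\xi\|$. Thus

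$$\|\xi\|\le K\max_r\min(\omega_r,\ \mu/\omega_r).$$

Squaring gives the required bound for the second term of $\Gamma(z)$.

For the first term, put $t=\|a\|_1$ and suppose $t>0$. Since $t\le K\mu$, we have $a^Td\le2t\le K\mu\min(t/\mu,\mu/t)$. ∎

The algorithm never computes $\mathcal A$. It finds the long steps by testing Newton decrements.

**Lemma 4.2** *BOX$(B,\zeta)$ uses $n^3m^{O(1)}\log\kappa\,(\log\log(M/\zeta))^{O(1)}$ operations.*

**Proof:** Each $t\in\mathcal A$ equals $\mu_{k_t}$ for a real index $k_t$. Let $\Delta$ be the distance from the current $k$ to the nearest $k_t$. Lemma 4.1 gives

$$\Gamma(z)/\mu_k\le K(1+\gamma)^{-\Delta}.$$

By (7), every advance of length at most $\Delta-\Delta_0$ is acceptable, where

$$\Delta_0=\frac{\ln(100K)}{\ln(1+\gamma)}=O(m\log(m\kappa)).$$

Since $k$ always increases, $O(m\Delta_0)$ iterations have $\Delta\le2\Delta_0$. Any other iteration reaches $\bar k$ or advances by at least $\Delta/4$.

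For a fixed nearest index $k_t$ and a fixed range $2^j\le\Delta<2^{j+1}$, there are thus $O(1)$ iterations of the latter kind. Only $O(\log\bar k)$ ranges occur before the last iteration. The number of iterations is therefore $O(m(\Delta_0+\log\bar k))$, and

$$\log\bar k=O(\log m+\log\log(M/\zeta)).$$

Each iteration tests $O(\log\bar k)$ candidates and then centers. By (S2), the decrements during centering are at most $1/4,1/9,1/64,\dots$. A Newton step changes each slack by a relative amount at most the decrement, so all slacks stay above $\theta/2$.

Consequently $\|\nabla^2\Phi_\mu\|\le(mM/\zeta)^{O(1)}$ during centering. Since

$$\|\nabla\Phi_\mu\|_1\le\sqrt m\,\|\nabla^2\Phi_\mu\|^{1/2}\nu_\mu,$$

centering takes $O(\log\log(mM/\zeta))$ steps.

Finally, a Newton step or a decrement requires one factorization of $H(\lambda)$ and one of a matrix of order at most $m$. Together with the associated products and solves, this costs $n^3m^{O(1)}$ operations. ∎

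**Proof of Theorem 1.1:** Accuracy is given by Theorem 3.6. By Lemma 2.2, FACE calls LABEL $(m\log W)^{O(\log m)}$ times. Each call makes $O(m\log W)$ calls to BOX and to the judge.

The judge of Figure 3 runs FACE once, with parameter $16W$ and a judge that makes a single comparison. So BOX is called $(m\log W)^{O(\log m)}$ times in all. Now apply Lemma 4.2, with $\log W=O(\log\log(M/\epsilon))$. ∎

## 5 Applications

### 5.1 Exact decisions

We use a consequence of [9, Theorem 1]. Let a nonempty compact convex set in $\mathbb R^n$ be defined by $m$ non-strict inequalities of degree at most two. Suppose these inequalities and a quadratic objective have integer coefficients bounded by $U$ in absolute value. Then the minimum is either zero or has absolute value at least

$$(2U(n+m))^{-2^{O(n)}}.\tag{11}$$

Reaching this accuracy takes exponentially many digits, which Theorem 1.1 can supply.

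**Theorem 5.1** *For integer data of total binary length $N$, each of the following can be decided in $N^{O(\log N)}$ operations.*

*(a) Whether the optimal value of (1) is less than, equal to, or greater than a given integer, when $q_0$ is strictly convex and the input includes a strictly feasible rational point.*

*(b) Whether a system of non-strict inequalities, each linear or strictly convex quadratic, has a solution.*

**Proof:** A positive definite integer matrix has least eigenvalue at least $2^{-N^{O(1)}}$. We may therefore scale each strictly convex function to have Hessian at least $I$.

(a) Corollary 1.2 applies with $\kappa,M\le2^{N^{O(1)}}$. Intersect the feasible set with a sublevel set of $q_0$ that contains the given point. Apply (11) to $q_0$ minus the given integer, and approximate the optimal value to one third of that bound.

(b) Let $P=\{x:a_j^Tx\le e_j\}$ be given by the linear inequalities, and let $q_1,\dots,q_r$ be the quadratics. Linear programming decides in polynomial time whether $P$ is empty. Suppose it is not, and that $r\ge1$.

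Put $v=\min_{x\in P}\max_iq_i(x)$. The system is feasible exactly when $v\le0$. Since $P$ has a point of size $2^{N^{O(1)}}$, both $|v|$ and the minimizer are bounded by $2^{N^{O(1)}}$. Applying (11) to a truncated epigraph shows that $v>0$ implies $v\ge v_0$, for a known $v_0=2^{-2^{N^{O(1)}}}$.

The optimality conditions give a probability vector $p$ and a vector $t\ge0$ such that

$$\sum_ip_iq_i(x)+\sum_jt_j(a_j^Tx-e_j)\ge v\qquad\text{for all }x.\tag{12}$$

By Carathéodory's theorem, $t$ may be supported on linearly independent rows $a_j$. Cramer's rule then gives $r\|t\|_\infty\le\Lambda$ for a known $\Lambda=2^{N^{O(1)}}$.

For each $i$, define

$$F_i(x)=q_i(x)+\sum_{k\ne i}\max(0,q_k(x))+\Lambda\sum_j\max(0,a_j^Tx-e_j).$$

If the system is feasible, every $F_i$ has minimum at most zero. If it is infeasible, choose $i$ with $p_i$ largest. Dividing (12) by $p_i$ shows that $\min F_i\ge v_0$.

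Each $F_i$ has the form (2) and satisfies (3) with $\kappa,M\le2^{N^{O(1)}}$. Approximating the $r$ minima to within $v_0/3$ decides the question. ∎

These are not bounds on bit operations. For positive integers $a_i\le c^2$ with $c>0$, minimizing $\sum_i(x_i-c)^2$ subject to $x_i^2\le a_i$ gives $\sum_i(c^2+a_i)-2c\sum_i\sqrt{a_i}$. Part (a) thus contains the sum of square roots problem; see [2] for its relation to unit-cost arithmetic.

### 5.2 Nonquadratic functions

Sequential quadratically constrained methods converge superlinearly on degenerate problems [4], but each step is a problem of the kind studied here. Theorem 1.1 turns their iteration count into an operation count.

**Theorem 5.2** *Let the $f_i$ in (2) be any functions with Lipschitz Hessians, such that $\nabla_x^2\mathcal L(x,\lambda)\succeq I$ for all $x$ and all $\lambda\in[-1,1]^m$. Let a given $M\ge16$ bound*

$$\sum_i\big(|f_i(0)|+\|\nabla f_i(0)\|+\|\nabla^2f_i(0)\|+\operatorname{Lip}(\nabla^2f_i)\big).$$

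*Then a point within $\epsilon\in(0,1]$ of $x^*$ can be found with $O(n^2\log M+\log\log(M/\epsilon))$ exact evaluations of the $f_i$ and their first two derivatives. The additional work is $n^4\log M\cdot(m\log\log(M/\epsilon))^{O(\log m)}$ operations and square roots.*

**Proof:** We may assume $\epsilon\le1/(48M)$. The function $F$ is 1-strongly convex, so $\|x^*\|\le M$, and $F$ varies by $M^{O(1)}$ on that ball. The ellipsoid method [11, Section 3.2] therefore finds a point within $1/(48M)$ of $x^*$ in $O(n^2\log M)$ steps.

Suppose $\|x-x^*\|\le e$, where $0<e\le1/(48M)$. Form $F_x$ by replacing each $f_i$ with its quadratic Taylor polynomial at $x$. Then $|F(x')-F_x(x')|\le M\|x'-x\|^3/6$.

Let $x^+$ minimize $F_x$. Take $x'$ on the segment from $x^*$ to $x^+$, at distance $d=\min(e,\|x^+-x^*\|)$ from $x^*$. Convexity gives $F_x(x')\le F_x(x^*)$, so

$$\tfrac12d^2\le F(x')-F^*\le\tfrac M6(8e^3+e^3).$$

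Hence $d<e$, and $\|x^+-x^*\|\le\sqrt{3M}\,e^{3/2}$.

Theorem 1.1 applies to $F_x$ with parameters $M^{O(1)}$. Use it to approximate $x^+$ within $\epsilon/2$, and repeat. By induction, the error after $k$ steps is at most

$$\max\big(\epsilon,\ 4^{-(3/2)^k}/(12M)\big).$$

Thus $O(\log\log(M/\epsilon))$ steps suffice. ∎

## 6 Conclusions

For strongly convex problems with a given multiplier bound, near degeneracy does not prevent global superlinear convergence. Nearly dependent gradients contribute only $m+1$ slow scales on each enlarged box. The labeling recursion handles nearly failing complementarity. The result is a complexity bound, and we have not implemented the algorithm.

Two limitations remain. First, the dependence on $m$ is quasi-polynomial. This loss comes entirely from Lemma 2.2. A procedure with the guarantees of Lemma 3.4 at the root, using polynomial work and calls to LABEL in the same range, would make Theorem 1.1 polynomial. Polynomial bounds have been announced for explicitly given mean-payoff games [21], but we have not shown that they extend to this setting.

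Second, the cost is proportional to $\log\kappa$. We need the Lagrangian to remain convex on the enlarged box, and this can fail when a constraint with a tiny multiplier supplies all the curvature in some direction. Our results therefore do not cover arbitrary systems of convex quadratic inequalities, second-order cone programs, or semidefinite programs.
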